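# Foreseer Adversaries on Separate Routes: A Capacity Formula for Almost All Distortion Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter reaches a receiver over $r\ge2$ disjoint routes, each a finite-alphabet channel of positive capacity, and $n_a$ of the routes are attacked. Each adversary is a *foreseer*: it reads the whole word on its own route, sees no other route, and rewrites that word within a per-block distortion limit. No secret key is shared. Mirmohseni and Papadimitratos introduced this model and left its capacity open. We give a single-letter capacity formula, both when the transmitter knows the attacked routes and when it does not. The formula holds for arbitrary noise and distortion measures and for almost all distortion limits, provided that some route is unattacked or two routes have positive capacity under memoryless attack. The encoder uses private randomness. Deterministic encoders achieve the same rates under average error whenever $n_a\ne r-1$. The capacity can be zero, equal to the memoryless capacity, or strictly in between, and knowledge of the attacked routes can raise it from zero to a positive value. The main new device is a constant-size sample of one route's codeword, carried on another route.

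## I. Introduction

An adversary that reads a codeword before modifying it is hard to analyze. On one noiseless binary link, the capacity against such an adversary is the best rate of a code with a given minimum distance, which is unknown. In a network, however, an adversary often sees only the route on which it sits. Mirmohseni and Papadimitratos [1] modeled this situation with disjoint routes, an unknown placement of adversaries, a distortion limit for each adversary, and noise after the modification. They found the capacity against memoryless adversaries. For *foreseers*, which read their entire word in advance, they stated bounds of Gilbert–Varshamov and Hamming type that do not meet.

Neighboring models are better understood. Multipath communication with fully corrupted routes goes back to [2], and its capacity for noiseless routes was found in [3]. Later work separates the links that an adversary reads from those it writes [4], [5]. These models have neither noise nor distortion limits inside a link. For a constrained jammer that does not see the codeword, Csiszár and Narayan [6] obtained the capacity by restricting the input to distributions that the jammer cannot symmetrize. For a jammer with a noisy view, the capacity is known with shared randomness [7]. Without it, the capacity is known in cases where the view is sufficiently poor [8]. For a jammer that sees everything, it is known when positive rates are possible [9], but the rates themselves are open. Separate tampering with the parts of a codeword also appears in non-malleable coding [10], where the message need not be recovered. None of these results answers the question of [1]: *what rate is possible when every adversary knows its own route perfectly?*

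We answer this question for two or more routes and almost all distortion limits, provided that some route is unattacked or two routes retain positive capacity under memoryless attack. With private randomness at the encoder, the capacity is the memoryless expression of [1] with time sharing and one restriction on the inputs. For every two placements, at least one route must prevent the adversaries from confusing two independent codewords. The same formula holds for deterministic encoders unless exactly one route is unattacked. Both excluded cases contain the classical minimum-distance problem (Remark 3).

The difficult part is to show that *one* such route suffices, even when it is attacked itself. Consider two noiseless binary routes whose adversaries may flip 20% and 30% of the bits. Alone, the first has capacity below $0.082$ by the linear programming bound [11], and the second has capacity zero. We show that together they have capacity $2-H(0.2)-H(0.3)\approx0.397$, as if the flips were random. The second route carries a few sampled symbols of the first route's codeword. A false codeword close to the true one needs a sample that reflects this closeness. But that sample must come from the second adversary, who does not know the first codeword.

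Several ingredients are borrowed. The pairwise typicality test follows [6], [12]. Resolving a list with a short key is due to Langberg [13], although here the keys are not shared and each one is exposed to attack. Statistical checks that an adversary cannot simulate appear in [14], [15]. The converse combines wringing [16], in the form used in [17], with symmetrization over mixtures of product distributions as in [9]. Private randomness is removed by a union bound over strategies, in the spirit of [18], [10].

## II. Channel Model

**Notation:** We write $[n]=\{1,\dots,n\}$. Logarithms are binary, $H(\cdot)$ is entropy, and $\alpha*\beta=\alpha(1-\beta)+\beta(1-\alpha)$. Bold letters are words of length $n$. The joint type of several words is $\pi(\cdot)$, and $\pi_T(\cdot)$ is their joint type on the times $T\subseteq[n]$. Distances between distributions are $\ell_1$ distances.

**Channel model:** A transmitter (Tx) and a receiver (Rx) are joined by $r\ge2$ routes. Route $j$ has:

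- finite alphabets $\mathcal X_j\subseteq\mathcal A_j$ and $\mathcal Y_j$;
- a distortion measure $d_j:\mathcal X_j\times\mathcal A_j\to[0,\infty]$ with $d_j(x,x)=0$, and a limit $D_j\in[0,\infty)$;
- a memoryless channel $W_j(y|a)$ whose restriction to $\mathcal X_j$ has positive capacity.

The noise is independent across routes, and $D=(D_1,\dots,D_r)$. A *placement* is a set $S\subseteq[r]$ of size $n_a\ge1$, and $\mathcal S$ is the set of placements. Tx sends $\mathbf x_j$ on route $j$. If $j\notin S$, the input to $W_j$ is $\mathbf a_j=\mathbf x_j$.

**Foreseer adversary:** If $j\in S$, the word $\mathbf a_j$ is an arbitrary function of $\mathbf x_j$ satisfying

$$\sum_{i=1}^n d_j(x_{j,i},a_{j,i})\le nD_j. \tag{1}$$

The adversaries know the code and $S$, and may agree on their functions beforehand. They do not communicate during the block. By averaging, randomness that they share in advance does not help them. Smaller placements are covered because an adversary may forward its word unchanged.

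In [1] the limit is written as an expectation, while the foreseer proofs there use it for every block. We adopt the per-block form (1).

**Definition 1.** A code of rate $R$ has $\lceil2^{nR}\rceil$ messages, an encoder, and a decoder that sees only $\mathbf y_1,\dots,\mathbf y_r$. With channel state information (CSI) at Tx, the encoder may depend on $S$. As in [1], we mark this case TC and the other case nC.

**Definition 2.** A capacity is the supremum of the rates at which the error probability can tend to zero, uniformly over placements and adversary functions. We consider two capacities.

- $C_{\rm d}$ is for deterministic encoders and average error, as in [1].
- $C_{\rm s}$ is for privately randomized encoders and maximal error. Here the adversaries may also know the message.

We write $c_j=\max_{p(x)}\min_{q(a|x):\,\mathbb E d_j\le D_j}I(X;Y)$ for the capacity of route $j$ under memoryless attack.

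## III. Main Results

### A. The capacity formula

An input *profile* consists of a distribution $p(u)$ on a finite set $\mathcal U$ and distributions $p_j^S(x|u)$ for all $j$ and $S$. In case nC, $p_j^S$ must not depend on $S$.

A pair $(X,A)$ is *$(j,S)$-feasible* if $\mathbb E\,d_j(X,A)\le D_j$ when $j\in S$, and $A=X$ almost surely when $j\notin S$. Define

$$I_j^S=\min I(X;Y|U), \tag{2}$$

where the minimum is over laws $p(u)p_j^S(x|u)q(a|u,x)W_j(y|a)$ with $(X,A)$ $(j,S)$-feasible. The *value* of the profile is $\min_S\sum_jI_j^S$.

**Definition 3.** Let $(U,X,X')\sim p(u)p_j^S(x|u)p_j^{S'}(x'|u)$. Route $j$ *separates* $(S,S')$ if there are no kernels $q,q'$, producing $A,A'$ from $(U,X,X')$, such that $(X,A)$ is $(j,S)$-feasible, $(X',A')$ is $(j,S')$-feasible, and

$$\sum_aq(a|u,x,x')W_j(y|a)=\sum_aq'(a|u,x,x')W_j(y|a) \tag{3}$$

for all $y$ and all $(u,x,x')$ of positive probability. A profile is *admissible* if every pair $(S,S')$, including $S=S'$, is separated by some route.

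In each of the cases nC and TC, let

$$F(D)=\sup_{\text{admissible profiles}}\ \min_{S\in\mathcal S}\ \sum_{j=1}^rI_j^S, \tag{4}$$

with $\sup\emptyset=0$. The function $\lambda\mapsto F(\lambda D)$ is nonincreasing. Put $F(D^-)=\lim_{\lambda\uparrow1}F(\lambda D)$. Then $F(D^-)=F(D)$ at all but countably many points of each ray from the origin, and so for almost all $D$.

**Theorem 1.** *Suppose that*

$$n_a<r,\quad\text{or at least two routes have }c_j>0. \tag{5}$$

*Then, with or without CSI at Tx,*

$$F(D)\le C_{\rm s}\le F(D^-).$$

*In particular, $C_{\rm s}=F(D)$ for almost all $D$ satisfying (5). In (4) it suffices to take $|\mathcal U|\le(|\mathcal S|+1)^2$.*

*Proof outline.* For the upper bound, we condition the code on an event of constant probability that makes most pairs of time instants nearly independent. The marginals then form a profile, and the distortion of any symbolwise attack concentrates. If the profile were inadmissible, the adversaries could imitate a second codeword agreed in advance. Fano's inequality bounds the rate by the value of the profile.

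For the lower bound, each route's word depends on the message and on one of $n^2$ keys. On some routes the key also names a *probe*, which lists a constant number of times and the symbols sent at those times on other routes. Rx compares candidates in pairs on a separating route. Two candidates can both explain its output only if their words are correlated. With high probability, the true probe displays this correlation and a false probe does not. Details are in the Appendix. ∎

**Remark 1.** Without admissibility, time sharing is useless and (4) reduces to the memoryless capacities of [1, Theorems 1 and 2]. Thus, wherever Theorem 1 gives equality, the only effect of foresight is to exclude certain input distributions.

**Remark 2.** If $n_a=r$, then (4) equals $\max_g\{c_g^*+\sum_{j\ne g}c_j\}$. Here $c_g^*$ is the supremum of (2) over inputs for which route $g$ separates, and the maximum is over routes that have such an input. If there is no such route, (4) is zero. Only one route pays for separation.

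### B. Deterministic encoders

Call route $j$ *live* under $S$ if $I_j^S>0$.

**Theorem 2.** *With or without CSI at Tx, $C_{\rm d}\le F(D^-)$. If (5) holds and $n_a\ne r-1$, then $C_{\rm d}\ge F(D)$. If $n_a=r-1$, then $C_{\rm d}$ is at least the value of every admissible profile with at least two live routes under each placement.*

*Proof outline.* With two live routes, each route can use exponentially fewer words than there are messages. The adversaries then have so few strategies that one fixed choice of keys per message works against all of them. Details are in the Appendix. ∎

**Remark 3.** Both excluded cases contain the problem of finding $\rho(\delta)$, the best asymptotic rate of binary codes with relative distance $\delta$. Take two noiseless routes without CSI. Route 1 carries $\nu$ bits per symbol, and its adversary may flip a fraction $D_1<1/4$ of them. Route 2 is binary, and its adversary is unrestricted.

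- If $n_a=2$, condition (5) fails. Route 2 is useless and the capacity is $\nu\rho(2D_1)$.
- If $n_a=1$, then $\nu\rho(2D_1)\le C_{\rm d}\le1+\nu\rho(2D_1)$. For the upper bound, note that $\mathbf x_1$ must identify almost all messages. Among these, take a maximal matching of pairs with equal $\mathbf x_2$ and intersecting distortion balls on route 1. Adversary 1 can confuse every matched pair, so most messages are unmatched. Unmatched messages with a common $\mathbf x_2$ have disjoint balls.

We do not settle these cases, or the points where $F(D)<F(D^-)$.

## IV. Examples

Write $s_j=1$ if $j\in S$ and $s_j=0$ otherwise. In the setting of Definition 3, let $\Delta=\Pr(X\ne X')$. For binary inputs without CSI,

$$\Delta=\mathbb E[2p_U(1-p_U)]\le1/2,\qquad p_u=\Pr(X=1|U=u).$$

In each corollary, $F$ is continuous at the stated parameters, so the bounds of Section III meet.

**Replacement attacks on binary transmission:** Let $d_j$ be Hamming distortion and let $W_j$ be binary symmetric with crossover probability $N_j<1/2$. Since $W_j$ is invertible, (3) forces $q=q'$. Hence route $j$ separates $(S,S')$ exactly when

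$$\Delta>(s_j+s_j')D_j. \tag{6}$$

**Corollary 1.** *Let no $D_j$ equal $1/4$ or $1/2$, and let $\ell$ be the number of routes with $D_j<1/2$. Suppose $n_a<r$ or $\ell\ge2$. If $\min_jD_j<1/4$ or $r+\ell>2n_a$, then*

$$C_{\rm s}^{\rm nC}=\min_S\sum_j\Big[1-H\big(N_j*(s_j\min\{D_j,\tfrac12\})\big)\Big].$$

*Otherwise $C_{\rm s}^{\rm nC}=0$. The same holds for $C_{\rm d}^{\rm nC}$ if $n_a\ne r-1$ or $\ell\ge2$.*

*Proof.* Uniform inputs maximize $\Delta$ and every $I_j^S$ simultaneously, and give the displayed value. By (6), a pair is then unseparated exactly when no $D_j$ is below $1/4$, the $\ell$ routes lie in $S\cap S'$, and all other routes lie in $S\cup S'$. The last two requirements can be met exactly when $r+\ell\le2n_a$. ∎

**Corollary 2.** *For $r=2n_a$ identical routes with $1/2<D<1$, we have $C_{\rm s}^{\rm nC}=0$, whereas*

$$C_{\rm s}^{\rm TC}=(n_a-1)\big(1-H(N)\big)+H(N*D)-H(N).$$

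*The same holds for $C_{\rm d}$ if $n_a\ge2$.*

*Proof.* The first claim is a case of Corollary 1. With CSI, attacked routes contribute nothing to (4). A complementary pair $(S,S^c)$ must be separated by some route, which is unattacked in one of the two placements. By (6), its input there satisfies $\mathbb E\max\{p_U,1-p_U\}\ge\Delta>D$. By concavity, it contributes at most $H(N*D)-H(N)$. Each other unattacked route contributes at most $1-H(N)$.

Conversely, send zeros on the attacked routes, Bernoulli$(D')$ symbols on one unattacked route with $D<D'<1$, and uniform symbols on the rest. The biased route separates $(S,S^c)$. Every other pair is separated by a route unattacked in both placements. Let $D'\downarrow D$. ∎

**Erasing attacks on binary transmission:** The adversary may erase a fraction $D_j<1$ of the bits. The channel then erases each remaining bit with probability $N_j<1$.

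**Corollary 3.** *Let no $D_j$ equal $1/2$. With or without CSI,*

$$C_{\rm s}=C_{\rm d}=\min_S\sum_j(1-s_jD_j)(1-N_j)$$

*if $n_a<r$ or $\min_jD_j<1/2$. Otherwise both capacities are zero.*

*Proof.* When $x\ne x'$, (3) requires both kernels to erase. So a route in $S\cap S'$ separates exactly when $\Delta>D_j$, and any other route separates exactly when $\Delta>0$. Uniform inputs maximize every $I_j^S$ and make all routes live. They are admissible under the stated condition. If the condition fails, there is a single placement and $\Delta\le1/2<D_j$ for every input. ∎

**One-sided replacement attacks:** The routes are noiseless and binary. An adversary may change up to $nD$ ones into zeros and may do nothing else. For $p\ge D$, let $f(p)=H(p-D)-pH(D/p)$.

**Corollary 4.** *If $n_a=r$ and $\sqrt5-2<D<1/4$, then*

$$C_{\rm s}=C_{\rm d}=(r-1)\,f\Big(\frac{1+D}2\Big)+f\Big(\frac{1+\sqrt{1-4D}}2\Big).$$

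*This is positive and strictly below the memoryless capacity $rf\big(\frac{1+D}2\big)$.*

*Proof.* When $x\ne x'$, (3) forces the output zero. So a route separates exactly when $\mathbb E[p_U(1-p_U)]>D$. Replacing $p_U$ by its mean $p$ preserves this condition and does not decrease (2), which becomes $f(p)$. Now

$$f(p)=D\log D-p\log p-(1+D-p)\log(1+D-p)$$

is strictly concave, with its maximum at $(1+D)/2$. For $D>\sqrt5-2$, this point lies to the right of the interval $\{p:p(1-p)\ge D\}$. Apply Remark 2. ∎

**Comparison:** Table I shows the three possible behaviors.

*Table I. Capacities for noiseless routes ($C_{\rm s}=C_{\rm d}$ in every row).*

| Attack | $(r,n_a)$ | Limits | Memoryless | Foreseer, nC | Foreseer, TC |
|---|---|---|---|---|---|
| Replacement | (2, 2) | 0.2 and 0.3 | 0.397 | 0.397 | 0.397 |
| Replacement | (2, 2) | 0.3 each | 0.237 | 0 | 0 |
| Replacement | (4, 2) | 0.75 each | 2 | 0 | 1.811 |
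| One-sided | (2, 2) | 0.245 each | 0.709 | 0.702 | 0.702 |

Two statements of [1] need revision under (1). First, the upper bound $r(1-H(N))-n_aH(D)$ of [1, Corollary 3] does not hold. For $0<D<1/4$ and $0<N<1/2$, our Corollary 1 exceeds it, because $H(N*D)<H(N)+H(D)$. Second, knowing the placement can help Tx even against binary replacement attacks, as Corollary 2 shows.

## Appendix

### Proof of the upper bounds in Theorems 1 and 2

Take codes of rate $R>0$, possibly with private randomness. Suppose that their error for a uniform message $M$ is at most $e_n\to0$ against adversaries that are not told $M$. This covers both capacities. Fix $\lambda\in(0,1)$, $\delta\in(0,1/8)$, and an integer $v$ to be chosen below.

*1) Extracting a profile.* Fix $S$. Let $Z_i\in\mathcal X=\prod_j\mathcal X_j$ be the tuple sent at time $i$. For independent uniform times $J_0,\dots,J_v$, the chain rule gives

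$$\sum_{s=1}^vI(Z_{J_0};Z_{J_s}\mid Z_{J_1},\dots,Z_{J_{s-1}},J_0,\dots,J_v)\le\log|\mathcal X|.$$

So some set $T$ of fewer than $v$ times satisfies

$$n^{-2}\sum_{i,i'}I(Z_i;Z_{i'}|Z_T)\le v^{-1}\log|\mathcal X|.$$

The values of $Z_T$ with probability below $\kappa=|\mathcal X|^{-v}/2$ have total probability below $1/2$. Hence some value of probability at least $\kappa$ has average conditional mutual information at most $2v^{-1}\log|\mathcal X|$.

Let $\mathbb P_S$ be the law of the message and the transmitted words given this value. Without CSI, make the same choice for all $S$. Under $\mathbb P_S$:

- each message has probability at most $2^{-nR}/\kappa$;
- every permitted attack causes error at most $e_n/\kappa$;
- by Pinsker's inequality, the law of $(Z_i,Z_{i'})$ is within $O(v^{-1/2})$ of the product of its marginals, on average over $i,i'$.

Let $U$ be uniform on $[n]$, and let $p_j^S(\cdot|i)$ be the law of $X_{j,i}$ under $\mathbb P_S$. This is a profile.

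*2) Symbolwise attacks.* Let the adversaries share an independent draw $(M',\mathbf X')\sim\mathbb P_{S'}$. Suppose that each applies a kernel $q_j(a|i,x_{j,i},x'_{j,i})$ independently over time, with expected distortion per symbol at most $\lambda D_j$.

The distortion terms are almost surely bounded by the largest finite value of $d_j$. They are independent given $(\mathbf X,\mathbf X')$. By the third property above, their average has variance $O(v^{-1/2}+n^{-1})$, uniformly in the code and the kernels. If $D_j=0$, the distortion is zero almost surely.

By Chebyshev's inequality, we can therefore fix $v$, independently of $n$, so that for large $n$ some adversary violates (1) with probability at most $\delta$. An adversary that would violate (1) can forward its word instead, which gives a permitted attack. Thus even the unmodified symbolwise attack causes error at most $\delta+e_n/\kappa\le2\delta$ under $\mathbb P_S$.

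*3) Admissibility.* Suppose that no route separates $(S,S')$ at the limits $\lambda D$. Draw $(M,\mathbf X)\sim\mathbb P_S$ and $(M',\mathbf X')\sim\mathbb P_{S'}$ independently. Compare two experiments. In the first, $\mathbf X$ is sent and the kernels $q$ of (3) are applied. In the second, $\mathbf X'$ is sent and the kernels $q'$ are applied. Given the two draws, the output has the same law in both experiments. So the decoded message $\hat M$ satisfies

$$2(1-2\delta)\le\Pr(\hat M=M)+\Pr(\hat M=M')\le1+2^{-nR}/\kappa.$$

This is false for large $n$. Hence the profile is admissible at $\lambda D$.

*4) Rate.* For each $S$, apply the kernels that attain (2) at the limits $\lambda D$. The resulting channel is a product over routes and times, so Fano's inequality gives

$$nR+\log\kappa\le n\sum_jI_j^S+1+2\delta(nR+1).$$

Therefore $(1-2\delta)R\le F(\lambda D)$. Let $\delta\downarrow0$ and $\lambda\uparrow1$. ∎

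### Proof of the lower bound in Theorem 1

Fix $R>0$ below the value of an admissible profile.

*1) Preparing the profile.* If $n_a<r$, add a value of $U$ with small probability $\xi$, on which all inputs are uniform. Kernels feasible for the new profile restrict to kernels feasible for the old one at the limits $D/(1-\xi)$. By compactness, for small $\xi$ the profile stays admissible, its value stays above $R$, and live routes stay live. Every unattacked route is now live.

If $n_a=r$, there is one placement, and some route $g$ separates it from itself. This route is live. Otherwise a feasible kernel would make $Y$ independent of $X$ given $U$, and applying it to $X$ and to $X'$ would satisfy (3). Give every other route an input that attains $c_j$, independent of $U$. This does not lower the value. By (5), a second route is live.

For each unordered pair of placements, we choose a separating route $g(S,S')$, called its *anchor*. For each $S$, we choose a set $B^S$ of routes to be sampled, and a live route $h(S)$ from which Rx will read the sample.

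- If $n_a=r$, use the anchor $g$ above, let $B^S=\{g\}$, and let $h(S)$ be another live route.
- If $n_a<r$ with CSI, use any anchors, let $B^S=S$, and take $h(S)\notin S$.
- If $n_a<r$ without CSI, take $h(S)\notin S$. Suppose some route $g$ separates a pair with $g\in S\cap S'$. Then it separates every pair, since its input does not depend on the placement and an adversary may stay idle. Use it as the only anchor and let $B^S=\{g\}$ for all $S$. If there is no such route, use any anchors and let $B^S=\emptyset$.

In every case,

$$g(S,S')\in S\cap S'\ \Longrightarrow\ g(S,S')\in B^S\ \text{ and }\ h(S)\notin B^S, \tag{7}$$

and likewise with $S$ and $S'$ exchanged.

*2) Route rates.* Let $\hat I_j^S=I_j^S$ with CSI, and $\hat I_j^S=\max_{S'}I_j^{S'}$ without it. For $\theta<1$ close to $1$, put $R_j^S=\theta\hat I_j^S$ if this is positive, and $R_j^S=R/2$ otherwise. Then $\sum_j\min\{R_j^S,I_j^S\}>R$ for all $S$.

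If every placement has at least two live routes, also cap each $R_j^S$ at $\theta R$. The inequality survives for $\theta$ close to $1$: if the cap lowers a term, that term equals $\theta R$, and another live route $j$ adds at least $\theta\min\{I_j^S,R\}$.

Without CSI, $I_j^S$ is largest when $j\notin S$. So in all cases we can fix $\epsilon>0$ such that

$$\sum_j\min\{R_j^S,I_j^S\}\ge R+(r+2)\epsilon\quad\text{for all }S, \tag{8}$$

$$R_j^S\le I_j^S-2\epsilon\quad\text{for }j=h(S),\text{ and for the anchor if }n_a=r. \tag{9}$$

*3) Tests on types.* Fix a word $\mathbf u$ whose type is within $O(1/n)$ of $p(u)$. Let $\mu_j^S$ be the product law $\prod_ip_j^S(\cdot|u_i)$, conditioned on $\pi(\mathbf u,\mathbf x)$ being within $n^{-1/3}$ of $p\,p_j^S$. The conditioning event has probability $1-o(1)$. Call the words in the support of $\mu_j^S$ *$S$-typical*.

Let $\Gamma_j^S$ be the compact set of laws of $(U,X,X',Y)$ obtained as follows. Take any law of $(U,X,X',A)$ such that $(U,X)\sim p\,p_j^S$ and $(X,A)$ is $(j,S)$-feasible, and pass $A$ through $W_j$. For a tolerance $\alpha>0$, we use three terms.

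- $\mathbf x$ *explains* $(\mathbf x',\mathbf y)$ under $S$ if $\pi(\mathbf u,\mathbf x,\mathbf x',\mathbf y)$ is within $\alpha$ of $\Gamma_j^S$.
- $\mathbf x$ *fits* $\mathbf y$ under $S$ if it explains $(\mathbf x,\mathbf y)$.
- An $S$-typical $\mathbf x$ and an $S'$-typical $\mathbf x'$ are *linked* if $\pi(\mathbf u,\mathbf x,\mathbf x')$ is farther than $\alpha$ from $p\,p_j^Sp_j^{S'}$.

We can choose $\alpha$, then $\beta\in(0,\alpha/4]$ and $\gamma>0$, so that the following hold for large $n$.

**(F1)** On the anchor of $(S,S')$, if $\mathbf x$ explains $(\mathbf x',\mathbf y)$ under $S$ and $\mathbf x'$ explains $(\mathbf x,\mathbf y)$ under $S'$, then the two words are linked.

Indeed, if this failed for arbitrarily small $\alpha$, a limit of the joint types would provide feasible kernels satisfying (3).

**(F2)** For any $\mathbf y$ and $\mathbf x'$, the sets $\{\mathbf x:\mathbf x\text{ fits }\mathbf y\text{ under }S\}$ and $\{\mathbf x:d_H(\mathbf x,\mathbf x')\le\beta n\}$ have $\mu_j^S$-measure at most $2^{-n(I_j^S-\epsilon)}$. Here $d_H$ is Hamming distance. For $S'$-typical $\mathbf x'$, the set of words linked with $\mathbf x'$ has measure at most $2^{-\gamma n}$.

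The first bound follows from the method of types and the continuity of $I(X;Y|U)$. The second holds because typical words have probability $2^{-nH(X|U)+o(n)}$ and $H(X|U)\ge I_j^S$. The third is Hoeffding's inequality.

**(F3)** Let $\mathbf x$ be $S$-typical, let $\mathbf a$ be a modification of $\mathbf x$ permitted under $S$, and fix any $\mathbf x'$. If $\mathbf Y$ is the output of $W_j$ on $\mathbf a$, then $\mathbf x$ explains $(\mathbf x',\mathbf Y)$ with probability at least $1-2^{-\gamma n}$.

By compactness, $\pi(\mathbf u,\mathbf x,\mathbf x',\mathbf a)$ is uniformly within $o(1)$ of a law allowed in the definition of $\Gamma_j^S$. Hoeffding's inequality for the noise gives the claim.

*4) Codebooks.* Let $K=n^2$, and fix a large integer $t$. The random objects below are drawn independently for each $S$ when there is CSI. Without CSI, one copy serves all $S$.

For each route $j$ and key $k\in[K]$, draw a *class* of $\lceil2^{nR_j^S}\rceil$ independent words from $\mu_j^S$. The $K$ classes form the *book* of the route. For each message $m$, choose the codeword $\mathbf x_j^S(m,k)$ uniformly from class $k$, with all choices independent.

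With probability $1-o(1)$, the following hold for a constant $L$ that does not depend on $t$.

**(C1)** If a set in (F2) has the measure bound $2^{-nb}$, it contains at most a fraction $n^22^{-n\min\{b,R_j^S\}}$ of each class.

**(C2)** For the routes in (9) and every $\mathbf y$, at most $L$ entries of the book fit $\mathbf y$ under $S$.

**(C3)** For all $j,S,S'$ and $m\ne m'$, at most $L$ keys $k$ have $\mathbf x_j^S(m,k)$ linked with some $\mathbf x_j^{S'}(m',k')$.

**(C4)** For uniform $k$, the law of $\mathbf x_j^S(m,k)$ on any set of at most $2t$ times is within $o(1)$ of the product law, uniformly in $m$ and in the set.

For (C1), the allowed count is at least $n^2$ and at least $n^2$ times the mean. By the Chernoff bound it is exceeded with probability at most $2^{-n^2}$, and there are only $2^{O(n)}$ sets.

For (C2), the expected count is exponentially small by (9). So it exceeds $L$ with probability $2^{-\Omega(Ln)}$, and a union bound applies for large $L$. The same argument proves (C3), after conditioning on books satisfying (C1) and on the codewords of $m'$.

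For (C4), the $K$ codewords of $m$ come from different classes, so they are independent with law $\mu_j^S$. A deviation of $n^{-1/4}$ in any pattern frequency has probability $e^{-\Omega(n^{3/2})}$, and a union bound again applies.

*5) Probes.* Write $B=B^S$ and $\mathcal Z=\prod_{j\in B}\mathcal X_j$, a single point if $B$ is empty. For each $k\in[K]$, independently draw a probe $\phi^S(k)=(T,v)$. Here $T$ is a uniform $t$-subset of $[n]$, and $v=(v_j)_{j\in B}$ is uniform in $\mathcal Z^T$. The probe *matches* $\mathbf z\in\mathcal Z^n$ if $\mathbf z$ equals $v$ on $T$.

A probe is *representative* for $(\mathbf x,\mathbf x')$ if

$$\|\pi_T(\mathbf u,\mathbf x,\mathbf x')-\pi(\mathbf u,\mathbf x,\mathbf x')\|\le\beta.$$

A word $\mathbf x$ sent on route $g$ under $S$ is *biased* on a probe $(T',v')$ that samples route $g$ if

$$\|\pi_{T'}(\mathbf u,\mathbf x,v'_g)-\pi_{T'}(\mathbf u,v'_g)\,p_g^S(x|u)\|>\beta.$$

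By Hoeffding's inequalities, there is a positive $\tau=\tau(t)$, tending to $0$ as $t\to\infty$, that bounds both of the following probabilities.

- A uniform $t$-subset is not representative for a given pair of words.
- A word with independent symbols of law $p_g^S(\cdot|u_i)$ is biased on a given probe, even when up to four of its symbols on that probe are fixed arbitrarily.

With probability $1-o(1)$, the probes have three properties.

**(P1)** Any two separately drawn probes share at most four times.

**(P2)** For every $\mathbf z$, the number $N(\mathbf z)$ of matching probes lies between $\frac12K|\mathcal Z|^{-t}$ and $2K|\mathcal Z|^{-t}$.

**(P3)** For every $\mathbf z$, every $g\in B$ and every $\mathbf x'$, at most a fraction $4\tau$ of the probes matching $\mathbf z$ are not representative for $(\mathbf z_g,\mathbf x')$.

For (P1), there are $O(n^4)$ pairs, and each fails with probability $O(n^{-5})$. For the other two, a probe matches $\mathbf z$ with probability $|\mathcal Z|^{-t}$, whatever its set $T$. The Chernoff bound gives (P2), and bounds the number of matching unrepresentative probes by $2\tau K|\mathcal Z|^{-t}$. Each failure probability is $e^{-\Omega(n^2)}$, and there are $2^{O(n)}$ cases.

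*6) Encoder.* To send $m$, choose independent uniform keys $k_j$ for $j\in B$, and let $\mathbf z=(\mathbf x_j^S(m,k_j))_{j\in B}$. For each $j\notin B$, independently choose $k_j$ uniformly among the keys whose probe matches $\mathbf z$. We say that such a route *carries* $\phi^S(k_j)$. Send $\mathbf x_j^S(m,k_j)$ on each route $j$. Without CSI, nothing here depends on $S$. By (P2),

$$\Pr(k_1,\dots,k_r)\le(2|\mathcal Z|^t)^rK^{-r}. \tag{10}$$

*7) Decoder.* A *candidate* is a tuple $(m,k_1,\dots,k_r,S)$ that the encoder can produce. It is *listed* if its word on every route $j$ fits $\mathbf y_j$ under $S$. Its probe is $\phi^S(k_{h(S)})$.

Take two listed candidates with different messages and placements $S,S'$. Let $g=g(S,S')$, and let $\mathbf x,\mathbf x'$ be their words on route $g$. The first candidate *passes* if $\mathbf x$ explains $(\mathbf x',\mathbf y_g)$ under $S$, and symmetrically for the second. The comparison is decided as follows.

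1. If exactly one candidate passes, it wins.
2. If both pass and $g$ lies in exactly one placement, the candidate with that placement wins.
3. If both pass, $g\in S\cap S'$, and exactly one candidate has a probe representative for $(\mathbf x,\mathbf x')$, that candidate wins.

Otherwise neither wins. Rx outputs the message of a listed candidate that wins against all listed candidates with other messages. At most one message qualifies.

*8) Error events.* Fix the true $m$ and $S$, and the adversary functions. A *rival* is a listed candidate $(m',k'_1,\dots,k'_r,S')$ with $m'\ne m$. For a rival, write $g=g(S,S')$ and $h'=h(S')$. Let $\mathbf x_g$ and $\mathbf x'_g$ be the true and rival words on route $g$, and call the rival linked if these words are linked. Define five events.

- $\mathcal E_1$: the true candidate is not listed, or does not pass against some rival.
- $\mathcal E_2$: some linked rival has $g\notin S$.
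- $\mathcal E_3$: some linked rival has $d_H(\mathbf x_g,\mathbf x'_g)\le\beta n$.
- $\mathcal E_4$: for some linked rival with $g\in S\cap S'$, the true candidate's probe is not representative.
- $\mathcal E_5$: for some rival with $g\in S\cap S'$, route $h'$ did not carry the rival's probe, and $\mathbf x_g$ is biased on that probe.

Suppose none of these occurs, and take any rival. If it does not pass, it loses by rule 1. If it passes, it is linked by (F1), so $g\in S$. If $g\notin S'$, it loses by rule 2.

There remains the case $g\in S\cap S'$, in which the true probe is representative. Suppose the rival's probe $(T',v')$ were representative too. Recall that $\mathbf x'_g=v'_g$ on $T'$.

If route $h'$ carried this probe, then $\mathbf x_g=\mathbf x'_g$ on $T'$. Representativeness then gives $d_H(\mathbf x_g,\mathbf x'_g)\le\beta n$, which is $\mathcal E_3$.

Otherwise $\mathbf x_g$ is not biased on the probe. Then consecutive distributions in the list

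$$\pi(\mathbf u,\mathbf x_g,\mathbf x'_g),\qquad\pi_{T'}(\mathbf u,\mathbf x_g,\mathbf x'_g),\qquad\pi_{T'}(\mathbf u,\mathbf x'_g)\,p_g^S,\qquad\pi(\mathbf u,\mathbf x'_g)\,p_g^S$$

are within $\beta$ of each other. The last is within $o(1)$ of $p\,p_g^Sp_g^{S'}$. Since $3\beta+o(1)<\alpha$, the words are not linked, a contradiction.

So the rival loses by rule 3. Hence decoding is correct outside $\mathcal E_1\cup\dots\cup\mathcal E_5$.

*9) From one false message to all.* Fix books and probes satisfying (C1), (C2) and (P1)–(P3). For fixed received words, (C1) and (8) bound the probability, over the codewords of $m'$, that some choice of keys and placement makes all its words fit. The bound is

$$\sum_{S'}K^r\prod_jn^22^{-n\min\{I_j^{S'}-\epsilon,\,R_j^{S'}\}}\le2^{-n(R+\epsilon)}. \tag{11}$$

The same bound holds if, on one route, fitting is replaced by lying within Hamming distance $\beta n$ of a fixed word.

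**Lemma 1.** *For each $m$, consider at most $2^{\Lambda n}$ random experiments, each determined by the codewords of $m$ and each with a threshold $b\ge n^{-2}$. In each experiment, every $m'\ne m$ has an event whose probability $w(m')$ depends only on the codewords of $m$ and $m'$. Suppose that $\mathbb E[w(m')\mid\text{codewords of }m]\le2^{-n(R+\epsilon)}$. Then there is $L'=L'(\Lambda,R,\epsilon)$ such that, with probability $1-o(1)$, all experiments satisfy*

$$\max_{m'}w(m')\le b\ \Longrightarrow\ \sum_{m'}w(m')\le L'b.$$

*Proof.* Given the codewords of $m$, the variables $\min\{w(m')/b,1\}$ are independent and lie in $[0,1]$. Their means sum to at most $n^22^{-\epsilon n}$. By the Chernoff bound, their sum exceeds $L'\ge1$ with probability at most $(en^22^{-\epsilon n})^{L'}$. For large $L'$, a union bound over messages and experiments completes the proof. ∎

Each experiment below is specified by a placement, a route, some keys and some modified words. So $\Lambda$ and $L'$ do not depend on $t$, and the experiments cover all adversary functions at once. In each of them, the hypothesis on the mean follows from (11). We fix a code for which (C1)–(C4), (P1)–(P3) and the conclusion of Lemma 1 all hold.

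*10) Probabilities of the error events.*

**Event $\mathcal E_1$.** By (F3), the true candidate is listed with probability $1-o(1)$. Fix all keys and modified words, so that only the noise is random. By (F3), the true candidate fails against a rival with a given message $m'$ with probability at most $|\mathcal S|K2^{-\gamma n}\le n^{-2}$. Lemma 1 gives $\Pr(\mathcal E_1)=o(1)$.

**Events $\mathcal E_2$ and $\mathcal E_3$.** By (10), it is enough to prove an $o(1)$ bound when all keys are independent and uniform. Fix a route $g$ and consider rivals with this anchor. Fix the keys and modified words on all other routes, leaving $k_g$ and the noise random.

For $\mathcal E_2$, route $g$ is unattacked, so the experiment is fully specified. For $\mathcal E_3$, drop the requirement that $\mathbf x'_g$ fits $\mathbf y_g$. The enlarged event does not involve the adversary on route $g$, and the second form of (11) applies to it.

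In both cases, (C3) shows that a given $m'$ supplies a linked rival for at most $|\mathcal S|L$ values of $k_g$. Lemma 1 with $b=|\mathcal S|L/K$ gives $\Pr(\mathcal E_2\cup\mathcal E_3)=o(1)$.

**Event $\mathcal E_4$.** Let $h=h(S)$. By (7), we may assume that $h\notin B$ and that the anchors concerned lie in $B$.

If $n_a<r$, route $h$ is unattacked. Fix the keys and modified words on all other routes. Then $k_h$ is uniform among the keys matching $\mathbf z$. By (C3), a given $m'$ supplies at most $|\mathcal S|L$ linked words on the anchors. By (P3), the true probe fails for each of them with probability at most $4\tau$. Lemma 1 gives $\Pr(\mathcal E_4)\le4|\mathcal S|LL'\tau$.

If $n_a=r$, at most $L$ words of the anchor's book fit $\mathbf y_g$, by (C2). Given $k_g$, the key $k_h$ is independent of $\mathbf y_g$. So (P3) gives $\Pr(\mathcal E_4)\le4L\tau$.

**Event $\mathcal E_5$.** Fix $S'$ with $g\in S\cap S'$. By (7), $g\in B$ and $h'\ne g$. By (C2), the word $\mathbf y_{h'}$ alone restricts the rival's key on route $h'$, and hence its probe, to at most $L$ possibilities. Given $k_{h'}$, the word $\mathbf y_{h'}$ is independent of $\mathbf x_g$, because an adversary on route $h'$ sees no other route. The contribution of $S'$ is therefore at most

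$$L\sum_{k\in[K]}\max_{\phi'}\ \Pr\big(k_{h'}=k,\ \mathbf x_g\text{ is biased on }\phi'\big), \tag{12}$$

where $\phi'$ ranges over the probes of $S'$ that route $h'$ does not carry when $k_{h'}=k$.

If $h'\in B$, then $k_g$ and $k_{h'}$ are independent and uniform. By (C4), (12) is at most $L\tau+o(1)$.

If $h'\notin B$, then by (P2) the probability in (12) is at most

$$\frac{2|\mathcal Z|^t}{K}\,\Pr\big(\phi^S(k)\text{ matches }\mathbf z,\ \mathbf x_g\text{ is biased on }\phi'\big).$$

The last event involves at most $2t$ times, and the keys in $B$ are independent. By (C4), we may evaluate it under the product law of $\mathbf z$, with an error of $o(1)$. Let $\omega_k$ be the probability of the match under that law. By (P1), conditioning on the match fixes at most four symbols of $\mathbf x_g$ on $\phi'$. So the event has probability at most $\tau\omega_k+o(1)$. By (P2),

$$\sum_k\omega_k=\mathbb E\,N(\mathbf z)\le2K|\mathcal Z|^{-t}.$$

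Thus (12) is at most $4L\tau+o(1)$, and $\Pr(\mathcal E_5)\le4|\mathcal S|L\tau+o(1)$.

Altogether, the error probability is at most $8|\mathcal S|LL'\tau(t)+o(1)$, uniformly over messages, placements and adversary functions. The constants $L$ and $L'$ do not depend on $t$. Choosing $t$ large and then $n$ large makes the error arbitrarily small. ∎

### Proof of the cardinality bound in Theorem 1

Keep the conditional inputs of an admissible profile, and vary only $p(u)$ within its support.

For each $S$, there is an affine function of $p$ that bounds $\sum_jI_j^S$ from below, with equality at the original $p$. If $j\notin S$ or $D_j=0$, the term $I_j^S$ is already linear in $p$. Otherwise the claim follows from Lagrange duality, since the identity kernel is strictly feasible.

Next fix a pair $(S,S')$ and a separating route $g$. Let $\mathcal K_u$ be the set of finite distortion pairs attainable at $U=u$ by kernels satisfying (3), with the identity kernel on any unattacked side. This set is compact and convex.

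If some $\mathcal K_u$ is empty, keeping that $p(u)$ fixed preserves separation. Otherwise a line strictly separates $\sum_up(u)\mathcal K_u$ from the quadrant $(-\infty,D_g]^2$. The support function of $\sum_up(u)\mathcal K_u$ in the direction normal to this line is linear in $p$. Keeping its value fixed preserves separation.

We thus need to preserve $|\mathcal S|+|\mathcal S|(|\mathcal S|+1)/2$ linear functionals. By Carathéodory's theorem, $(|\mathcal S|+1)^2$ values of $U$ suffice. ∎

### Proof of the lower bounds in Theorem 2

In each case of the theorem, the profile prepared in step 1 of the lower-bound proof has at least two live routes under every placement. For $n_a\le r-2$, there are two unattacked routes. For $n_a=r$, this was shown in step 1. For $n_a=r-1$, it is assumed. Step 2 therefore gives $R_j^S\le\theta R$ for all $j$ and $S$.

Take the resulting code, with maximal error at most $\delta$. An adversary's function matters only on the book of its route. So for each $S$, the number of joint strategies is at most

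$$\prod_j|\mathcal A_j|^{\,nK\lceil2^{n\theta R}\rceil}=\exp\big(o(2^{nR})\big).$$

For each message, and for each $S$ if there is CSI, draw the keys once from the encoder's distribution and fix them. For a given placement and strategy, the average error is a mean of $\lceil2^{nR}\rceil$ independent variables in $[0,1]$, each with expectation at most $\delta$. By Hoeffding's inequality, it exceeds $2\delta$ with probability at most $\exp(-2\delta^22^{nR})$. A union bound yields a deterministic encoder whose average error is at most $2\delta$ for all placements and strategies. ∎
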